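# A Short Proof That Log-SOS-Concave Densities Approximate the Log-Concave Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Cytrynbaum showed that the log-concave maximum likelihood estimator $f^*$ is a limit in distribution of densities proportional to $\exp(-s(x))$, with $s$ an sos-convex polynomial. Their theorem assumes a denseness conjecture for such polynomials. We give a short elementary proof that does not need this assumption. Lagrange's identity yields an explicit sos-convex polynomial that lies above a given maximum of affine functions everywhere and is close to it on a given compact set. This produces densities $f_m\ge\lambda_m f^*$ with $\lambda_m\to1$. Convergence in total variation and convergence of the optimal likelihood both follow directly from that inequality.

## 1 Introduction

Suppose that we observe $x_1,\dots,x_n\in\mathbb R^p$ and estimate their density by maximizing

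$$\ell(f)=\sum_{i=1}^n\log f(x_i)\tag{1.1}$$

over a class of densities. For the class of all log-concave densities, the maximizer $f^*$ is described in [Cule et al. (2010)]. The smaller class of densities proportional to $e^{-s}$, with $s$ an sos-convex polynomial, is proposed in [Hu and Cytrynbaum] because it is accessible to semidefinite programming.

The main result of that paper, its Theorem 5.2, says that $f^*$ is a limit in distribution of such densities, either truncated to a compact convex set or supported on $\mathbb R^p$. Its Theorem 5.3 adds that the optimal log-likelihood tends to $\ell(f^*)$ as the degree grows. Both assume its Conjecture 5.1: on a compact convex set, every continuous convex function is a uniform limit of sos-convex polynomials. With the conjecture granted, the proof extends $-\log f^*$ to a larger polytope, splits each integral into three regions, bounds the tail by a projection argument, and takes an iterated limit in three parameters.

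The conjecture itself follows from known methods. Approximation by globally convex polynomials is due to [Shvedov (1982)], and a version with sum-of-squares certificates on a box is in [Curmei and Hall (2025)]. In [Gammer (2026)], denseness of sos-convex polynomials is described as established and is extended to rank-one convexity. That argument mollifies, approximates in $C^2$ by a polynomial, approximates a matrix square root, applies the perturbation theorem of [Lasserre and Netzer (2007)], and adds a radial correction. Combining it with the proof in [Hu and Cytrynbaum] is the simplest earlier route to the unconditional theorem that we know.

We replace both stages. The first becomes a single Hessian computation, whose only sum-of-squares input concerns polynomials in one variable. The resulting approximation is one-sided on all of $\mathbb R^p$, so the second stage becomes one application of dominated convergence.

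Several ingredients are borrowed. Approximating norms by roots of forms is studied in [Barvinok (2003)] and, for sos-convex forms, in [Ahmadi et al. (2019)]. Our kernel is a variant of the one in [Landau (1908)]. Integrating a nonnegative kernel twice is standard in convex approximation; see Lemma 3.2 of [Bondarenko et al. (2026)] for a radial example. The penalty function in Section 4.1 is standard in optimization. What we have not seen elsewhere is identity (3.3), which lets a polynomial stand in for the root without losing sos-convexity, and its use in this problem.

Section 2 fixes the definitions. Section 3 constructs the polynomials. Section 4 proves the two convergence theorems and then returns to the conjecture.

## 2 SOS-Convexity and the Estimation Problem

### 2.1 SOS-Convexity

A polynomial is *sos* if it is a sum of squares of real polynomials. The following notion is from [Helton and Nie (2010)].

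**Definition 2.1.** *A polynomial $s$ is sos-convex if $\nabla^2s(x)=V(x)^TV(x)$ for some polynomial matrix $V$. Equivalently, $y^T[\nabla^2s(x)]y$ is a sum of squares of polynomials that are linear in $y$, namely the entries of $V(x)y$.*

Such a polynomial is convex. We use two elementary facts.

1. If $s$ is sos-convex, so is $x\mapsto s(Bx+b)$. Indeed, replace $V(x)$ by $V(Bx+b)B$.
2. A univariate polynomial that is nonnegative on $\mathbb R$ is sos. Indeed, pairing its roots writes it as $Q\overline Q=(\operatorname{Re}Q)^2+(\operatorname{Im}Q)^2$ for a complex polynomial $Q$.

### 2.2 Problem Setup

Call a function on $\mathbb R^p$ *polyhedral* if it is a maximum of finitely many affine functions. Polyhedral functions are Lipschitz, and they are closed under sums and positive multiples.

Let $C_n$ be the convex hull of the data. We work in the setting of [Hu and Cytrynbaum], which by [Cule et al. (2010)] holds almost surely for $n\ge p+1$ independent samples from a density. Namely, $C_n$ has nonempty interior, and the maximizer of (1.1) among log-concave densities is

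$$f^*=e^{-h}\,\mathbf 1_{C_n},\qquad h\text{ polyhedral}.\tag{2.1}$$

Here $-h$ is the tent function on $C_n$, extended to $\mathbb R^p$ as the minimum of its affine pieces.

Fix a compact convex set $K\supseteq C_n$. For $\Omega=K$ or $\Omega=\mathbb R^p$, a *log-sos-concave density on $\Omega$* is a probability density proportional to $e^{-s}\mathbf 1_\Omega$ with $s$ sos-convex. Let $\mathcal F_d$ be the set of these densities on $K$ with $\deg s\le d$. The estimator $f_d^{sos}$ is a maximizer of $\ell$ over $\mathcal F_d$.

## 3 SOS-Convex Majorants

We first approximate the norm $\|t\|_q=(\sum_i t_i^q)^{1/q}$ for even $q$, and then use this norm to approximate a maximum.

### 3.1 Even Norms

**Lemma 3.1.** *Let $r\ge1$, let $q\ge2$ be even, and let $\varepsilon>0$. There is an sos-convex polynomial $P$ on $\mathbb R^r$ such that $P(t)\ge\|t\|_q$ for all $t$, and $P(t)\le\|t\|_q+\varepsilon$ whenever $\|t\|_q\le1$.*

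*Proof.* Take an integer $k\ge\varepsilon^{-q}$ and define

$$\rho(v)=c\,v^{2q-2}(1-v^q)^{2k},\qquad \psi(z)=\int_0^z(z-v)\rho(v)\,dv,\qquad \mu=\int_0^1v\rho(v)\,dv,$$

where $c>0$ is chosen so that $\int_0^1\rho=1$. Write $N=\|t\|_q$ and $u=N^q=\sum_it_i^q$, and set

$$P(t)=\psi(N)+\mu.$$

Every exponent in $\rho$ is two less than a multiple of $q$. So every exponent in $\psi$ is a multiple of $q$, and $P$ is a polynomial in $u$, hence in $t$.

*The bounds.* Since $\rho\ge0$ on $\mathbb R$, for every $z\ge0$ we have

$$\psi(z)=\int_0^\infty(z-v)_+\,\rho(v)\,dv\ \ge\ \int_0^1(z-v)\rho(v)\,dv=z-\mu.$$

For $0\le z\le1$ we also have $\psi(z)\le z\int_0^1\rho=z$. Thus $P\ge N$ everywhere, and $P\le N+\mu$ when $N\le1$. If $v$ has density $\rho$ on $[0,1]$, then $v^q$ has the $\mathrm{Beta}(2-\frac1q,\,2k+1)$ distribution, whose mean is less than $1/k$. By Jensen's inequality, $\mu\le k^{-1/q}\le\varepsilon$.

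*The Hessian.* For $t\ne0$, differentiation gives $y^T\nabla N=N^{1-q}\sum_it_i^{q-1}y_i$ and

$$\begin{aligned}
y^T[\nabla^2N]y&=(q-1)N^{1-2q}\Big[\Big(\sum_it_i^q\Big)\Big(\sum_it_i^{q-2}y_i^2\Big)-\Big(\sum_it_i^{q-1}y_i\Big)^2\Big]\\
&=(q-1)N^{1-2q}\sum_{i<j}(t_it_j)^{q-2}(t_iy_j-t_jy_i)^2,
\end{aligned}\tag{3.1}$$

where the second line is Lagrange's identity. The factor $v^{2q-2}$ in $\rho$ is there to cancel these negative powers of $N$. Indeed, $\psi''(N)=cN^{2q-2}(1-u)^{2k}$, and substituting $v=Nw$ in $\psi'(N)=\int_0^N\rho$ gives

$$\psi'(N)=N^{2q-1}A(u),\qquad A(u)=c\int_0^1w^{2q-2}(1-w^qu)^{2k}\,dw.\tag{3.2}$$

The chain rule $\nabla^2P=\psi''(N)\nabla N\nabla N^T+\psi'(N)\nabla^2N$ now reads

$$y^T[\nabla^2P]y=c(1-u)^{2k}\Big(\sum_it_i^{q-1}y_i\Big)^2+(q-1)A(u)\sum_{i<j}(t_it_j)^{q-2}(t_iy_j-t_jy_i)^2.\tag{3.3}$$

Both sides are polynomials, so this also holds at $t=0$. By (3.2), the univariate polynomial $A$ is nonnegative on all of $\mathbb R$, and is therefore sos. Since $q$ is even, (3.3) is a sum of squares of polynomials linear in $y$. □

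### 3.2 Polyhedral Functions

**Lemma 3.2.** *Let $g$ be polyhedral, let $S\subset\mathbb R^p$ be compact, and let $\varepsilon>0$. There is an sos-convex polynomial $s$ with $s\ge g$ on $\mathbb R^p$ and $s\le g+\varepsilon$ on $S$.*

*Proof.* Write $g=\max(t_1,\dots,t_r)$ with each $t_i$ affine, and let $t(x)=(t_1(x),\dots,t_r(x))$. After adding a constant to $g$ and scaling $g$ and $\varepsilon$ by the same positive factor, we may assume that $\varepsilon\le1$ and that $0\le t_i\le\frac12$ on $S$ for all $i$.

Choose an even $q$ with $r^{1/q}\le1+\varepsilon$. Then $\|t(x)\|_q\ge g(x)$ everywhere, while on $S$,

$$\|t(x)\|_q\le r^{1/q}g(x)\le g(x)+\varepsilon/2\le1.$$

Take $s(x)=P(t(x))$, with $P$ given by Lemma 3.1 for the tolerance $\varepsilon/2$. □

## 4 Theoretical Properties of the Estimator

### 4.1 Convergence in Distribution

The cases $\Omega=K$ and $\Omega=\mathbb R^p$ below give parts (i) and (ii) of Theorem 5.2 in [Hu and Cytrynbaum]. We need neither the conjecture nor the assumption $C_n\subset\operatorname{int}K$ made there.

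**Theorem 4.1.** *Let $\Omega=K$ or $\Omega=\mathbb R^p$. There are log-sos-concave densities $f_m$ on $\Omega$ and numbers $\lambda_m\in(0,1]$ with $\lambda_m\to1$ such that*

$$f_m(x)\ge\lambda_mf^*(x)\qquad\text{for every }x\in\mathbb R^p.\tag{4.1}$$

*In particular, $f_m\to f^*$ in total variation, and hence in distribution.*

*Proof.* Translate so that $0\in\operatorname{int}C_n$, and write $C_n=\{x:a_j^Tx\le1,\ j=1,\dots,J\}$. The polyhedral function

$$D(x)=\max(0,\ a_1^Tx-1,\ \dots,\ a_J^Tx-1)$$

vanishes on $C_n$ and is positive elsewhere. If $R>\max_{x\in C_n}\|x\|$, then $Rx/\|x\|\notin C_n$ for $x\neq0$, which gives $D(x)\ge\|x\|/R-1$. As $h$ is Lipschitz, $e^{-h-mD}$ is integrable for all large $m$, and we consider only these $m$. These functions decrease pointwise to $f^*$, so by dominated convergence,

$$I_m:=\int_{\mathbb R^p}e^{-h-mD}\,dx\ \downarrow\ 1.$$

Lemma 3.2 gives an sos-convex $s_m$ with

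$$s_m\ge h+mD\ \text{ on }\mathbb R^p,\qquad s_m\le h+\tfrac1m\ \text{ on }C_n.$$

By the first inequality, $0<Z_m:=\int_\Omega e^{-s_m}dx\le I_m$. By the second, $e^{-s_m}\mathbf 1_\Omega\ge e^{-1/m}f^*$. Hence $f_m=e^{-s_m}\mathbf 1_\Omega/Z_m$ satisfies (4.1) with $\lambda_m=e^{-1/m}/I_m$. Finally, both densities have integral one, so

$$\int|f_m-f^*|=2\int(f^*-f_m)_+\le2(1-\lambda_m)\to0.\qquad\square$$

### 4.2 Convergence of the Likelihood

The next result is Theorem 5.3 of [Hu and Cytrynbaum], again without the conjecture. The argument given there passes through uniform convergence of $f_m$ to $f^*$ on $K$, which cannot hold when $C_n\subset\operatorname{int}K$ because $f^*$ jumps at $\partial C_n$. Inequality (4.1) avoids this step, since it holds at every data point, including those on the boundary.

**Theorem 4.2.** *As $d\to\infty$, we have $\sup_{f\in\mathcal F_d}\ell(f)\to\ell(f^*)$. In particular, any maximizers $f_d^{sos}$ satisfy $\ell(f_d^{sos})\to\ell(f^*)$.*

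*Proof.* Take $f_m$ and $s_m$ as above with $\Omega=K$. Every member of $\mathcal F_d$ is log-concave, so for $d\ge\deg s_m$,

$$\ell(f^*)\ \ge\ \sup_{f\in\mathcal F_d}\ell(f)\ \ge\ \ell(f_m)\ \ge\ \ell(f^*)+n\log\lambda_m.$$

Let $d\to\infty$ and then $m\to\infty$. □

### 4.3 The Denseness Conjecture

The proofs above are complete without this subsection. We record that Conjecture 5.1 of [Hu and Cytrynbaum] also follows from Lemma 3.2.

**Corollary 4.3.** *Let $\varphi$ be continuous and convex on a nonempty compact convex set $S\subset\mathbb R^p$, and let $\varepsilon>0$. Then some sos-convex polynomial $s$ satisfies $\max_S|\varphi-s|<\varepsilon$.*

*Proof.* A lower semicontinuous proper convex function is the supremum of its affine minorants (Theorem 12.1 of [Rockafellar (1970)]). Apply this to $\varphi$, extended by $+\infty$ outside $S$. By compactness, the maximum $g$ of finitely many of these minorants satisfies $\varphi-\varepsilon<g\le\varphi$ on $S$. Now apply Lemma 3.2 with tolerance $\varepsilon/2$. □

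**Remark 4.4.** If the conjecture is granted, as in the original theorem, the following proof of Lemma 3.2 replaces all of Section 3. It uses a radial correction, as in [Shvedov (1982)].

Let $S\subseteq\{\|x\|\le R\}$ with $R>0$, and take an sos-convex $s_0$ with $g\le s_0\le g+\varepsilon/2$ on $\{\|x\|\le3R\}$. Since $s_0$ lies above its tangent plane at $0$ and $g$ is Lipschitz, $g-s_0\le L\|x\|$ outside this ball for some $L$. For large $k$, the polynomial $(\|x\|/(2R))^{2k}$ is at least $L\|x\|$ outside the ball and at most $\varepsilon/2$ on $S$. It is sos-convex, because its Hessian form is a positive multiple of $\|x\|^{2k-2}\|y\|^2+2(k-1)\|x\|^{2k-4}(x^Ty)^2$. Adding it to $s_0$ gives $s$.

## 5 Future Work

The construction favors a short proof over a low degree. The polynomial in Lemma 3.1 has degree $(2k+2)q$ with $k\ge\varepsilon^{-q}$. It would be useful to determine the true rate in Theorem 4.2, and how fast $d$ must grow with $n$ for $f_d^{sos}$ to be consistent.

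## References

[Ahmadi et al. (2019)] Ahmadi, A. A., de Klerk, E., and Hall, G. Polynomial norms. *SIAM Journal on Optimization* 29(1), 399–422.

[Barvinok (2003)] Barvinok, A. Approximating a norm by a polynomial. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807. arXiv:math/0105069.

[Bondarenko et al. (2026)] Bondarenko, A., Prymak, A., and Shevchuk, I. Convex polynomial approximation on the unit ball. arXiv:2611.21329.

[Cule et al. (2010)] Cule, M., Samworth, R., and Stewart, M. Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Statist. Soc. B* 72(5), 545–607.

[Curmei and Hall (2025)] Curmei, M., and Hall, G. Shape-constrained regression using sum of squares polynomials. *Operations Research* 73(1).

[Gammer (2026)] Gammer, F. Sum-of-squares rank-one convexity: a semidefinite approach to Morrey's problem. arXiv:2611.35338.

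[Helton and Nie (2010)] Helton, J. W., and Nie, J. Semidefinite representation of convex sets. *Mathematical Programming* 122(1), 21–64.

[Hu and Cytrynbaum] Hu, W., and Cytrynbaum, M. Maximum likelihood estimation of a multi-dimensional log-concave density through SOS-convexity. Manuscript.

[Landau (1908)] Landau, E. Über die Approximation einer stetigen Funktion durch eine ganze rationale Funktion. *Rend. Circ. Mat. Palermo* 25, 337–345.

[Lasserre and Netzer (2007)] Lasserre, J. B., and Netzer, T. SOS approximations of nonnegative polynomials via simple high degree perturbations. *Mathematische Zeitschrift* 256, 99–112.

[Rockafellar (1970)] Rockafellar, R. T. *Convex Analysis*. Princeton University Press.

[Shvedov (1982)] Shvedov, A. S. Coconvex approximation of functions of several variables by polynomials. *Math. USSR-Sbornik* 43(4), 515–526.
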